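\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand\M{\mathcal M}
\newcommand\hM{\hat{\mathcal M}}
\newcommand\B{\mathcal B}
\newcommand\hB{\hat{\mathcal B}}
\newcommand\D{\mathcal D}
\newcommand\Q{\mathcal Q}
\newcommand\Vs{V^\star}
\newcommand\hV{\hat V^\star}
\newcommand\ps{{\pi^\star}}
\newcommand\hp{{\hat\pi^\star}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}

\begin{document}
\title{Model approximation in MDPs without stability assumptions: exact worst-case bounds}
\author{Claude}
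\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the loss incurred when an optimal policy of an approximate Markov decision process is run in the true one, for discounted problems with unbounded cost. The bounds of Bozkurt, Mahajan, Nayyar and Ouyang measure the Bellman mismatch in a weighted norm and require several policies, including the unknown optimal one, to be stable for that weight. We determine the exact worst-case loss for an arbitrary mismatch profile and an arbitrary drift function. Their bounds follow from the linear case. With no drift condition at all, we obtain two integral tests. If the mismatch at the approximate value function $\hV$ is at most $\eps\,\omega(\hV)$, with $\omega$ nondecreasing, then a finite bound exists if and only if $\int_1^\infty\omega(u)u^{-2}du<\infty$. For the mismatch at the true value function, the criterion is $\int_1^\infty\omega(u)u^{-2}\log u\,du<\infty$. These bounds use a transversality condition, which cannot be omitted and contributes no constant. A third bound uses both value functions and does not need it.
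\end{abstract}

\section{Introduction}
A controller for a Markov decision process (MDP) $\M$ is usually computed from a surrogate $\hM$, obtained for instance by identification or by neglecting a disturbance. The designer finds an optimal policy $\hp$ of $\hM$ and runs it in $\M$. When the per-step cost is unbounded, what must be known about the two models to guarantee that little is lost?

Quantitative answers go back to Whitt~\cite{whitt} and M\"uller~\cite{muller}. For bounded cost, Lobel and Parr~\cite{lobel} found the tight total variation bound for policy evaluation. \'Avila Pires and Szepesv\'ari~\cite{pires} treated factored models and weighted norms, and Zhou, Song and Y\"uksel~\cite{zhou} gave Wasserstein bounds and learning rates. For unbounded cost, Gordienko and Salem~\cite{gordienko} bounded the relative loss under ergodicity assumptions.

A related line of work compares Bellman residuals with the per-step cost. It includes relaxed dynamic programming~\cite{lincoln,grune} and a recent analysis of deterministic plant-model mismatch under cost controllability~\cite{moldenhauer}. One can also weight residuals by the occupation measure of the implemented policy~\cite{hansson}, which then has to be estimated separately.

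The closest result, and the most general one we know for unbounded cost, is Theorem~1 of Bozkurt, Mahajan, Nayyar and Ouyang~\cite{BMNO}. It takes a weight function $w$ whose expectation grows by at most a factor $\kappa<1/\gamma$ per step, where $\gamma$ is the discount factor. A Bellman mismatch of at most $\eps w$ then causes a loss of at most
\[
 \frac{2\eps w}{1-\gamma\kappa}
 \quad\text{or}\quad
 \frac{2\eps w}{(1-\gamma\kappa)^2},
\]
according to whether the mismatch is evaluated at the optimal value function $\hV$ of $\hM$ or at the optimal value function $\Vs$ of $\M$.

The growth condition is restrictive in three ways. It must hold for the optimal policy of $\M$, which the designer does not know. The weight must dominate the cost, even if the mismatch grows much more slowly. Finally, a suitable weight need not exist (Sec.~\ref{sec:unstable}).

This paper contributes the following.
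\begin{itemize}
\item We bound the loss when the mismatch is controlled by any function of the value and the weight, and the weight obeys any drift inequality (Theorem~\ref{thm:main}). All the bounds of \cite[Theorem~1]{BMNO} follow, under fewer assumptions.
\item We prove that the bounds in terms of $\hV$ and of $\Vs$ are the exact worst case, for every discount factor, drift function and pair of positive mismatch profiles (Theorem~\ref{thm:exact}).
\item We identify the growth rates of the mismatch for which stability assumptions can be dropped altogether (Theorem~\ref{thm:free}). The thresholds for $\hV$ and $\Vs$ differ by a logarithm.
\item We derive a bound in terms of the $p$-Wasserstein distance, which applies to value functions of polynomial growth.
\end{itemize}

Our tools are classical. Applying a concave function to a drift inequality is standard for Markov chains~\cite{douc}. Obtaining sharp inequalities from extremal concave functions is the method of Dubins and Savage~\cite{dubins} and Burkholder~\cite{burkholder}. Transversality conditions are familiar from verification theorems~\cite{stokey}. We apply these tools to the value function itself. When costs are nonnegative, a bound on the Bellman mismatch is already a drift inequality for that function, with rate close to $1/\gamma$.

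\subsubsection*{Notation}
We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. Inequalities between functions are pointwise, and $\|v\|_w=\sup_s|v(s)|/w(s)$. Let $\Q=[0,\infty)\times[1,\infty)$, with generic point $q=(x,y)$. For a function $H$ on $\Q$, $H(v,w)$ is the map $s\mapsto H(v(s),w(s))$. The least concave majorant $\cav H$ and the greatest convex minorant $\vex H$ are, at $q$, the supremum and the infimum of $\sum_i\lambda_iH(q_i)$ over finite convex combinations $\sum_i\lambda_iq_i=q$.

\section{Preliminaries}
\subsection{Markov decision processes}
An MDP $\M=\langle\mathcal S,\mathcal A,P,c,\gamma\rangle$ has Borel state and action spaces, a transition kernel $P$, a Borel cost $c\colon\mathcal S\times\mathcal A\to[0,\infty)$ and a discount factor $\gamma\in(0,1)$. Costs bounded from below, as in~\cite{BMNO}, reduce to this case: adding the same constant to both models changes neither the loss nor the mismatch.

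Policies are stationary and may be randomized. For a policy $\pi$, let $c_\pi$ and $P_\pi$ be the induced cost and kernel. For Borel $v\ge0$, put
\[
 \B^\pi v=c_\pi+\gamma P_\pi v,\qquad \B^\star v=\inf_\pi\B^\pi v.
\]
The $n$-step cost $V_n^\pi=(\B^\pi)^n0$ increases to the value function $V^\pi$. We have $V^\pi=\B^\pi V^\pi$ and
\begin{equation}\label{eq:iterate}
 (\B^\pi)^nv=V_n^\pi+\gamma^nP_\pi^nv.
\end{equation}

\begin{definition}[Solvability]
$\M$ is \emph{solvable} if there is a policy $\ps$ whose value function $\Vs$ is finite, is at most $V^\pi$ for all $\pi$, and satisfies $\Vs=\B^\star\Vs$.
\end{definition}

\subsection{Drift and transversality}
Fix a Borel weight $w\colon\mathcal S\to[1,\infty)$ and any function $h\colon[1,\infty)\to[1,\infty)$.

\begin{definition}[Drift]
$\Pi_h$ is the set of policies with $P_\pi w\le h(w)$.
\end{definition}

If $w\equiv1$, every policy is in $\Pi_h$. By contrast, \cite{BMNO} calls $\pi$ \emph{$(\kappa,w)$ stable} if $P_\pi w\le\kappa w$, $\gamma\kappa<1$ and $\|c_\pi\|_w<\infty$. Here $\kappa\ge1$ necessarily, because $P_\pi w\ge\inf w$.

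\begin{definition}[Transversality]
A policy $\pi$ is \emph{transversal} for $v\ge0$ if $\liminf_n\gamma^nP_\pi^nv=0$ at every state.
\end{definition}

\begin{remark}\label{rem:trans}
A $(\kappa,w)$ stable policy is transversal for every $v$ with $\|v\|_w<\infty$. Also, any policy with finite value is transversal for $V^\pi$, by~\eqref{eq:iterate}. It is therefore transversal for every $v$ with $v\le C(1+V^\pi)$ for some $C$, and in particular for bounded $v$. The constant $C$ appears in none of our bounds.
\end{remark}

\subsection{Mismatch profiles and their envelopes}
A \emph{profile} is any function $\phi\colon\Q\to[0,\infty)$.

\begin{definition}[Envelopes]
For profiles $\phi,\psi$, let $F_0(q)=G_0(q)=x$ and
\begin{align*}
 F_{n+1}(q)&=\gamma\,(\cav F_n)\Bigl(\frac{x+\phi(q)}{\gamma},h(y)\Bigr),\\
 G_{n+1}(q)&=\gamma\,(\vex G_n)\Bigl(\frac{(x-\psi(q))^+}{\gamma},h(y)\Bigr).
\end{align*}
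The \emph{upper envelope} is $F_\phi=\lim_nF_n$ and the \emph{lower envelope} is $G_\psi=\lim_nG_n$.
\end{definition}

Both recursions preserve order, and $F_1\ge x\ge G_1\ge0$. Hence the limits exist and $0\le G_\psi\le x\le F_\phi\le\infty$. In statements about upper envelopes we also allow $\phi(q)=\infty$, in which case $F_{n+1}(q)=\infty$.

\begin{lemma}\label{lem:env}
The envelopes have the following properties.
\begin{enumerate}
\item Start from $(x_0,y_0)=q$ and let $y_{t+1}=h(y_t)$ and $x_{t+1}=(x_t+\phi(x_t,y_t))/\gamma$. Then
\begin{equation}\label{eq:series}
 F_\phi(q)\ge x+\sum_{t\ge0}\gamma^t\phi(x_t,y_t),
\end{equation}
with equality if $\phi$ and $h$ are finite and concave. If $\psi$ and $h$ are concave, then $G_\psi(q)=\lim_n\gamma^nx_n'$, where $x_0'=x$ and $x_{t+1}'=(x_t'-\psi(x_t',y_t))^+/\gamma$.
\item If $H\ge x$ is concave and, for all $q$,
\[
 \gamma H\bigl((x+\phi(q))/\gamma,h(y)\bigr)\le H(q),
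\]
then $F_\phi\le H$.
\item If $H\le x$ is convex and, for all $q$,
\[
 \gamma H\bigl((x-\psi(q))^+/\gamma,h(y)\bigr)\ge H(q),
\]
then $G_\psi\ge\vex G_\psi\ge H$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:env}.

\section{Problem formulation and approximation bounds}
\subsection{Model approximation in MDPs}
Let $\hM=\langle\mathcal S,\mathcal A,\hat P,\hat c,\gamma\rangle$ approximate $\M$. A hat marks the objects that belong to $\hM$. The next assumption is in force throughout.

\begin{assumption}\label{ass:solv}
$\M$ and $\hM$ are solvable, with optimal policies $\ps$ and $\hp$.
\end{assumption}

The mismatch functionals of~\cite{BMNO} are $\D^{\pi,\hat\pi}v=\|\B^\pi v-\hB^{\hat\pi}v\|_w$, $\D^\pi v=\D^{\pi,\pi}v$ and $\D^\star v=\|\B^\star v-\hB^\star v\|_w$. Theorem~1 there assumes that $\Vs$ and $\hV$ have finite $w$-norm, that $\ps$ is $(\kappa,w)$ stable in $\M$, and that $\hp$ is $(\kappa,w)$ stable in both models. With $\beta=\gamma\kappa$, it gives
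\begin{align}
 \|V^\hp-\Vs\|_w&\le\frac{a+b}{1-\beta},\label{eq:old1}\\
 \|V^\hp-\Vs\|_w&\le\frac{a}{1-\beta}+\frac{(1+\beta)b}{(1-\beta)^2}.\label{eq:old2}
\end{align}
In~\eqref{eq:old1}, $a=\D^\hp\hV$ and $b=\D^{\ps,\hp}\hV$. One may instead take $b=\D^\star\hV$ if some stable policy $\mu$ of $\M$ has $\B^\mu\hV=\B^\star\hV$. In~\eqref{eq:old2}, $a=\D^\hp\Vs$ and $b=\D^{\ps,\hp}\Vs$. One may instead take $b=\D^\star\Vs$ if some stable policy $\hat\mu$ of $\hM$ has $\hB^{\hat\mu}\Vs=\hB^\star\Vs$.

\begin{problem}
Given a drift function $h$ and profiles that bound the mismatch, find the smallest valid bound on $V^\hp(s)-\Vs(s)$. Decide when it is finite in the absence of any drift information.
\end{problem}

\subsection{Approximation bounds}
Fix finite profiles $\phi$ and $\psi$. The conditions on the mismatch at $\hV$ are
\begin{align}
 \B^\hp\hV&\le\hV+\phi(\hV,w),\tag{M1}\label{M1}\\
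 \B^\ps\hV&\ge\hV-\psi(\hV,w).\tag{M2}\label{M2}
\end{align}
Since $\B^\ps\ge\B^\star$, condition~\eqref{M2} can be checked without knowing $\ps$. The conditions on the mismatch at $\Vs$ are
\begin{align}
 \hB^\mu\Vs&\le\Vs+\psi(\Vs,w)\ \text{ for some }\mu\in\hat\Pi_h,\tag{M3}\label{M3}\\
 \hB^\hp\Vs&\ge\Vs-\psi(\Vs,w),\tag{M4}\label{M4}\\
 \B^\hp\Vs&\le\hB^\hp\Vs+\phi(\Vs,w).\tag{M5}\label{M5}
\end{align}
Some results use one of two further assumptions.

\begin{assumption}\label{ass:T1}
In $\M$, the policy $\ps$ is transversal for $\hV$.
\end{assumption}
\begin{assumption}\label{ass:T2}
In $\hM$, the policy $\hp$ is transversal for $\Vs$.
\end{assumption}

\begin{lemma}[Policy error bounds]\label{lem:policy}
Let $\pi\in\Pi_h$, and let $v\ge0$ be finite and Borel.
\begin{enumerate}
\item If $\B^\pi v\le v+\phi(v,w)$, then $V^\pi\le F_\phi(v,w)$. Here $\phi$ may take the value $\infty$.
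\item If $\B^\pi v\ge v-\psi(v,w)$ and $\pi$ is transversal for $v$, then $V^\pi\ge G_\psi(v,w)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:policy}.

\begin{lemma}[Value error bounds]\label{lem:value}
The optimal value functions compare as follows.
\begin{enumerate}
\item If $\ps\in\Pi_h$, and \eqref{M2} and Assumption~\ref{ass:T1} hold, then $\Vs\ge G_\psi(\hV,w)$.
\item If \eqref{M3} holds, then $\hV\le F_\psi(\Vs,w)$.
\item If $\hp\in\hat\Pi_h$, and \eqref{M4}, \eqref{M5} and Assumption~\ref{ass:T2} hold, then $\hV\ge G_{\phi\wedge\psi}(\Vs,w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part~1, apply Lemma~\ref{lem:policy} to $\ps$ in $\M$. For part~2, apply it to $\mu$ in $\hM$ and use $\hV\le\hat V^\mu$. For part~3, \eqref{M5} and $\B^\hp\Vs\ge\Vs$ show that \eqref{M4} holds with $\phi\wedge\psi$ in place of $\psi$. Now apply the lemma to $\hp$ in $\hM$.
\end{proof}

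For the bound in terms of $\Vs$, let $\check G=\vex G_{\phi\wedge\psi}$ and
\begin{align*}
 Z(q)&=\sup\bigl\{z\ge0:\gamma\check G(z/\gamma,h(y))\le F_\psi(q)\bigr\},\\
 \chi(q)&=\phi(q)+Z(q)-x.
\end{align*}
Since $\check G\le x$, we have $Z\ge F_\psi\ge x$, so $\chi\ge0$.

\begin{theorem}\label{thm:main}
Suppose that $\hp\in\Pi_h$.
\begin{enumerate}
\item \textbf{Bound in terms of $\hV$.} If $\ps\in\Pi_h$, and \eqref{M1}, \eqref{M2} and Assumption~\ref{ass:T1} hold, then
\[
 V^\hp-\Vs\le F_\phi(\hV,w)-G_\psi(\hV,w).
\]
\item \textbf{Bound in terms of $\Vs$.} If $\hp\in\hat\Pi_h$, and \eqref{M3}--\eqref{M5} and Assumption~\ref{ass:T2} hold, then
\[
 V^\hp-\Vs\le F_\chi(\Vs,w)-\Vs.
\]
\item \textbf{Bound in terms of both.} If \eqref{M1} and \eqref{M3} hold, then
\[
 V^\hp-\Vs\le F_\phi(\hV,w)-\hV+F_\psi(\Vs,w)-\Vs.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

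The first two bounds cannot be lowered at any point of $\Q$.

\begin{theorem}\label{thm:exact}
Fix $\gamma$, $h$, strictly positive profiles $\phi,\psi$, and $(x,y)\in\Q$. Consider all pairs of finite MDPs, with all choices of optimal policies, weight $w$, and state $s$ such that $w(s)=y$.
\begin{enumerate}
\item Subject to $\hV(s)=x$ and the hypotheses of Theorem~\ref{thm:main}, part~1,
\[
 \sup\,[V^\hp(s)-\Vs(s)]=F_\phi(x,y)-G_\psi(x,y).
\]
\item Subject to $\Vs(s)=x$ and the hypotheses of Theorem~\ref{thm:main}, part~2,
\[
 \sup\,[V^\hp(s)-\Vs(s)]=F_\chi(x,y)-x.
\]
\end{enumerate}
The suprema, finite or not, are approached by models with two actions in which every policy lies in $\Pi_h\cap\hat\Pi_h$. If $\phi=\psi$, these models satisfy $|\B^\pi v-\hB^\pi v|\le\phi(v,w)$ for every $\pi$, with $v=\hV$ in part~1 and $v=\Vs$ in part~2.
\end{theorem}
The proof is in Appendix~\ref{app:exact}.

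\subsection{Discussion}
We first recover the weighted-norm bounds.

\begin{corollary}\label{cor:linear}
Let $f\colon[1,\infty)\to[0,\infty)$ be concave, with $f\circ h\le\kappa f$ and $\beta=\gamma\kappa\in(0,1)$. Suppose $\phi(q)\le af(y)$ and $\psi(q)\le bf(y)$. Then the bounds in parts~1 and~2 of Theorem~\ref{thm:main} are at most, respectively,
\[
 \frac{a+b}{1-\beta}f(w)
 \quad\text{and}\quad
 \Bigl[\frac a{1-\beta}+\frac{b+\beta(a\wedge b)}{(1-\beta)^2}\Bigr]f(w).
\]
\end{corollary}
\begin{proof}
The function $x+af(y)/(1-\beta)$ satisfies part~2 of Lemma~\ref{lem:env}, and $x-bf(y)/(1-\beta)$ satisfies part~3. This gives the first claim. The same estimates for $F_\psi$ and $\check G$ give
\[
 Z(q)\le x+\frac{b+\beta(a\wedge b)}{1-\beta}f(y).
\]
Applying the upper estimate once more, to $\chi$, gives the second claim.
\end{proof}

Take $f(y)=y$, $h(y)=\kappa y$, $\phi=ay$ and $\psi=by$. Under the hypotheses of~\cite{BMNO}, Assumptions~\ref{ass:T1} and~\ref{ass:T2} hold by Remark~\ref{rem:trans}. The constants in~\eqref{eq:old1} satisfy \eqref{M1} and \eqref{M2}. Those in~\eqref{eq:old2} satisfy \eqref{M3}--\eqref{M5}, with $\mu=\hp$ or $\mu=\hat\mu$. Thus Corollary~\ref{cor:linear} contains all of \cite[Theorem~1]{BMNO}. It also shows that the stable greedy policy required for~\eqref{eq:old1}, which is Assumption~3 there, is unnecessary.

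For $a=b=\eps$, Lemma~\ref{lem:env} gives $F_\phi=x+\eps y/(1-\beta)$, $G_\psi=(x-\eps y/(1-\beta))^+$ and $\chi=2\eps y/(1-\beta)$. By Theorem~\ref{thm:exact}, the constants $2/(1-\beta)$ and $2/(1-\beta)^2$ are optimal. An improvement of these bounds must therefore weaken the hypotheses or use the shape of the mismatch.

\begin{remark}
In \cite[Sec.~IV-B]{BMNO}, \eqref{eq:old1} is minimized over a finite family of weights $1+\ell\bar c$, where $\bar c\ge0$, with constants $(\kappa_\ell,a_\ell,b_\ell)$. Put $w=1+\bar c$ and $f_\ell(y)=1+\ell(y-1)$. Take $h=\min_{\ell>0}f_\ell^{-1}(\kappa_\ell f_\ell)$, $\phi=\min_\ell a_\ell f_\ell$ and $\psi=\min_\ell b_\ell f_\ell$. By Corollary~\ref{cor:linear}, one application of Theorem~\ref{thm:main} is at least as tight as every member of the family, at every state.
\end{remark}

\begin{remark}
Assumptions~\ref{ass:T1} and~\ref{ass:T2} cannot be omitted. Take states $0,1,2,\dots$ and a cost-free absorbing state. In $\hM$, both actions at state $t$ cost $\gamma^{-t}$ and lead to absorption. In $\M$, action~1 does the same, while action~2 is free and leads to $t+1$. The mismatch at $\hV$ is zero, yet $\hp\equiv1$ loses $\gamma^{-t}$.

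Now exchange the two models. Add a state at which, in both models, one may pay $\gamma/2$ to be absorbed or move to state $0$ for free. The mismatch at $\Vs$ is zero, and the loss at the new state is $\gamma/2$.
\end{remark}

\subsection{Bounds without stability assumptions}
In this subsection $w\equiv1$ and $h\equiv1$, so all drift conditions are vacuous. For a nondecreasing $\omega\colon[0,\infty)\to(0,\infty)$, define
\[
 \omega_1(x)=\int_1^\infty\frac{\omega(xu)}{u^2}du,\quad
 \omega_2(x)=\int_1^\infty\frac{\omega(xu)\log u}{u^2}du.
\]
Each is finite either at all $x>0$ or at none. When $\omega_j$ is finite, $\omega_j(R)/R\to0$ as $R\to\infty$. The conditions on $R$ below can therefore be met for every $\eps$.

\begin{theorem}\label{thm:free}
Let $\phi=\psi=\eps\,\omega(x)$ with $\eps>0$. Let $\eta\in(0,1)$ and $R>0$.
\begin{enumerate}
\item Suppose that \eqref{M1} holds, together with either \eqref{M3}, or \eqref{M2} and Assumption~\ref{ass:T1}. If $\eps\omega_1(R)\le\eta(1-\gamma)R$, then
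\[
 V^\hp-\Vs\le\frac{2\eps}{(1-\eta)(1-\gamma)}\,\omega_1(R+\hV).
\]
\item Suppose that \eqref{M3}--\eqref{M5} and Assumption~\ref{ass:T2} hold. If $2\eps\omega_2(R)\le\eta(1-\eta)^2(1-\gamma)^2R$, then
\[
 V^\hp-\Vs\le\frac{2\eps}{(1-\eta)^3(1-\gamma)^2}\,\omega_2(R+\Vs).
\]
\item Conversely, the two suprema in Theorem~\ref{thm:exact} are at least, respectively,
\[
 \frac{\gamma\eps}{1-\gamma}\,\omega_1(x)
 \quad\text{and}\quad
 \frac{\gamma^2\eps}{(1-\gamma)^2}\,\omega_2(x).
\]
\end{enumerate}
Hence, for every $\eps>0$ and $x>0$, a finite bound in terms of $\hV$ exists if and only if
\[
 \int_1^\infty\frac{\omega(u)}{u^2}\,du<\infty,
\]
and a finite bound in terms of $\Vs$ exists if and only if
\[
 \int_1^\infty\frac{\omega(u)\log u}{u^2}\,du<\infty.
\]
\end{theorem}
The proof is in Appendix~\ref{app:free}.

\subsubsection*{Some remarks}
\begin{itemize}
\item Conditions \eqref{M1} and \eqref{M2} hold with $\eps=\max\{\D^\hp\hV,\D^\star\hV\}$, where the functionals are computed with the weight $\omega(\hV)$. No policy has to be stable for this weight, and it need not dominate the cost.
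\item For $\omega(x)=(1+x)^\theta$ with $0\le\theta<1$, we have $\omega_j\le\omega/(1-\theta)^j$. Take $R=\eta=\eps^{1/3}$. As $\eps\to0$, the loss in part $j\in\{1,2\}$, measured in the same weighted norm as the mismatch, is at most
\[
 \frac{(2+o(1))\,\eps}{(1-\theta)^j(1-\gamma)^j},
\]
uniformly over the models.
\item For $\omega(x)=1+x/\log^r(e^r+x)$, the first test requires $r>1$ and the second requires $r>2$.
\item A mismatch proportional to the value fails both tests, so further information is needed in that case. A drift condition is one source. Relaxed dynamic programming~\cite{lincoln} suggests another. Suppose \eqref{M1} and \eqref{M2} hold up to finite additional errors $\delta c_\hp$ and $\delta c_\ps$, with $0\le\delta<1$. Under Assumption~\ref{ass:T1}, Lemma~\ref{lem:policy} applied to the costs $(1\mp\delta)c$ bounds the loss by $F_\phi(\hV,1)/(1-\delta)-G_\psi(\hV,1)/(1+\delta)$.
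\end{itemize}

\section{An instance of the main results}\label{sec:unstable}
Consider an unstable plant with limited control authority. Let $\mathcal S=[0,\infty)$, $\mathcal A=\{0,1\}$, $\gamma\le1/4$ and
\[
 S_{t+1}=(2S_t-A_t+N_t)^+,
\]
where the $N_t$ are i.i.d.\ with $|N_t|\le\sigma$ and $0<\sigma\le1$. The cost is
\[
 c(s,a)=a+\int_0^sr(u)\,du,\qquad r(u)=\frac{u}{\log^2(e^2+u)}.
\]
The approximate model has the same cost and $N_t=0$.

\begin{proposition}\label{prop:example}
If some policy of either model is $(\kappa,w)$ stable, then $\kappa\ge4$. Nevertheless, there is an absolute constant $C$ such that, for all $\gamma\le1/4$,
\[
 V^\hp-\Vs\le C\sigma(1+\hV)^{2/3}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:example}.

For every choice of weight, the factor $1/(1-\beta)$ in \eqref{eq:old1} and~\eqref{eq:old2} is thus at least $1/(1-4\gamma)$. At $\gamma=1/4$ those bounds do not apply for any weight.

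\section{Bounds based on distance between models}
\subsection{Wasserstein distance}
Let $\mathcal S$ be a Polish metric space, and let $W_p$ be the Wasserstein distance of order $p\in[1,\infty)$.

\begin{corollary}\label{cor:wass}
Suppose that $c=\hat c$, that $(\hV)^{1/p}$ is $L$-Lipschitz, and that $W_p(P(\cdot|s,a),\hat P(\cdot|s,a))\le\delta$ for all $(s,a)$. If Assumption~\ref{ass:T1} holds, or if $(\Vs)^{1/p}$ is also $L$-Lipschitz, then
\begin{equation}\label{eq:wass}
 (V^\hp)^{1/p}\le(\Vs)^{1/p}+\frac{2\gamma^{1/p}}{1-\gamma^{1/p}}\,L\delta.
\end{equation}
\end{corollary}
The proof is in Appendix~\ref{app:wass}.

\subsection{Certainty equivalence and perturbed regulators}
If $\M$ has dynamics $f(S_t,A_t)+N_t$ on $\mathbb R^n$ and $\hM$ drops the noise, we can take $\delta=(\mathbb E\|N_t\|^p)^{1/p}$. For $p=1$, \eqref{eq:wass} is the certainty equivalence bound of \cite[Sec.~V-D]{BMNO} with $\kappa$ and $w$ both replaced by~$1$. For $p>1$ it covers value functions that are not Lipschitz, for which that bound is infinite.

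Next let $\hM$ be a linear quadratic regulator with state cost matrix $Q\succ0$ and $\hV(s)=s^\top Xs+\hat q$. Suppose that the true dynamics contain an additional term $d(s,a)$, possibly nonlinear, with $d^\top Xd\le\delta^2$. Then $(\hV)^{1/2}$ is $1$-Lipschitz in the norm defined by $X$. Assumption~\ref{ass:T1} holds by Remark~\ref{rem:trans}, because $\Vs(s)\ge s^\top Qs$. Hence
\[
 \sqrt{V^\hp}\le\sqrt{\Vs}+\frac{2\sqrt\gamma}{1-\sqrt\gamma}\,\delta.
\]
Nothing about the optimal policy of the nonlinear system is needed beyond Assumption~\ref{ass:solv}.

\section{Conclusion}
We determined the worst-case loss of the optimal policy of an approximate model, given a profile of the Bellman mismatch and a drift inequality. The weighted-norm bounds of~\cite{BMNO} follow from the linear case. When the mismatch grows slowly enough relative to the value, no drift inequality is needed, and two integral tests mark the limits of this regime.

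The bounds are exact over the class of models with given profiles, and may be conservative for a particular pair. They also rely on discounting. We do not know the corresponding tests for average cost.

\appendices

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
We first record some standard facts, in the form needed for functions that may be infinite.

\begin{lemma}\label{lem:concave}
\begin{enumerate}
\item A concave $E\colon\Q\to[0,\infty]$ is Borel and nondecreasing in each coordinate. Moreover, $\mathbb E[E(Y)]\le E(\mathbb EY)$ for every integrable $\Q$-valued $Y$.
\item A convex $H$ with $0\le H\le x$ is nondecreasing in $x$ and nonincreasing in $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q'\ge q$ coordinatewise and $\lambda\in(0,1)$. Then $q''=q+(q'-q)/\lambda$ is in $\Q$ and $q'=(1-\lambda)q+\lambda q''$. So $E(q')\ge(1-\lambda)E(q)$, and we let $\lambda\downarrow0$.

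The faces of $\Q$ are its corner, its two edges and $\Q$ itself. If $E$ is finite at a relative interior point of a face, then concavity and nonnegativity make it finite on the whole face. It is then continuous and has a supergradient at each relative interior point. Otherwise $E\equiv\infty$ on the relative interior. Hence $E$ is Borel. The point $\mathbb EY$ is in the relative interior of one face, and $Y$ lies in that face almost surely. If $E(\mathbb EY)<\infty$, taking expectations in the supergradient inequality finishes part~1.

For part~2, $H(\cdot,y)$ is convex, nonnegative and zero at $0$, so it is nondecreasing. Monotonicity in $y$ follows from part~1 applied to $x-H$.
\end{proof}

\subsubsection*{Proof of part 1}
Since $\cav F_n\ge F_n$, we have $F_{n+1}(x_t,y_t)\ge\gamma F_n(x_{t+1},y_{t+1})$. Therefore
\[
 F_n(q)\ge\gamma^nx_n=x+\sum_{t<n}\gamma^t\phi(x_t,y_t).
\]
If some $\phi(x_t,y_t)$ is infinite, both sides of~\eqref{eq:series} are infinite.

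Suppose that $\phi$, $h$ and $F_n$ are concave. Then $F_n$ is nondecreasing by Lemma~\ref{lem:concave}, so $F_{n+1}$ is concave. By induction, $\cav$ never acts and equality holds. Similarly, if $\psi$ and $h$ are concave and $G_n$ is convex, part~2 of Lemma~\ref{lem:concave} shows that $G_{n+1}$ is convex. Hence $G_n(q)=\gamma^nx_n'$.

\subsubsection*{Proof of parts 2 and 3}
We have $F_0\le H$. If $F_n\le H$, then $\cav F_n\le H$, and the hypothesis gives $F_{n+1}\le H$. The same induction gives $G_n\ge H$ in part~3. As $H$ is convex, $\vex G_\psi\ge H$.

\section{Proof of Lemma~\ref{lem:policy}}\label{app:policy}
\begin{lemma}\label{lem:step}
Let $\pi\in\Pi_h$, $s\in\mathcal S$ and $z\in[0,\infty)$. Let $v\ge0$ be finite and Borel.
\begin{enumerate}
\item If $H\colon\Q\to[0,\infty]$ is concave, $H\ge x$ and $\B^\pi v(s)\le z$, then
\[
 \B^\pi[H(v,w)](s)\le\gamma H\bigl(z/\gamma,h(w(s))\bigr).
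\]
\item If $H$ is convex, $0\le H\le x$ and $\B^\pi v(s)\ge z$, the reverse inequality holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c=c_\pi(s)$, $m=P_\pi v(s)$, $m'=P_\pi w(s)$ and $k=h(w(s))$. Then $m'\le k$.

In part~1, $E=H-x$ is concave and nonnegative, and $m\le z/\gamma$ because $c\ge0$. By Lemma~\ref{lem:concave},
\begin{align*}
 \B^\pi[H(v,w)](s)&\le c+\gamma m+\gamma E(m,m')\\
 &\le z+\gamma E(z/\gamma,k)=\gamma H(z/\gamma,k).
\end{align*}

In part~2 we may assume $c<\infty$. We may also assume $m<\infty$. Otherwise we replace $v$ by $v\wedge N$ with $N$ large, which preserves the hypothesis and does not increase $H(v,w)$. Lemma~\ref{lem:concave}, applied to $x-H$ and then to $H$, gives
\begin{align*}
 \B^\pi[H(v,w)](s)&\ge c+\gamma H(m,m')\\
 &\ge\gamma H(m+c/\gamma,k)\ge\gamma H(z/\gamma,k).\qedhere
\end{align*}
\end{proof}

\subsubsection*{Proof of part 1}
We have $V_0^\pi=0\le F_0(v,w)$. Suppose $V_n^\pi\le F_n(v,w)$. Apply Lemma~\ref{lem:step} with $H=\cav F_n$ and $z=v+\phi(v,w)$ to get
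\[
 V_{n+1}^\pi\le\B^\pi[(\cav F_n)(v,w)]\le F_{n+1}(v,w).
\]
The last inequality is trivial at states where $\phi(v,w)=\infty$. Now let $n\to\infty$.

\subsubsection*{Proof of part 2}
Use $H=\vex G_n$ and $z=(v-\psi(v,w))^+$. The same induction gives $(\B^\pi)^nv\ge G_n(v,w)$. By~\eqref{eq:iterate},
\[
 G_\psi(v,w)\le V^\pi+\gamma^nP_\pi^nv\quad\text{for all }n.
\]
Transversality completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of parts 1 and 3}
Lemma~\ref{lem:policy} and \eqref{M1} give $V^\hp\le F_\phi(\hV,w)$. Combine this with part~1 or part~2 of Lemma~\ref{lem:value}, respectively.

\subsection{Proof of part 2}
Lemma~\ref{lem:value} gives $\check G(\Vs,w)\le\hV\le F_\psi(\Vs,w)$. Fix $s$ and let $q=(\Vs(s),w(s))$. For every finite $z$ with $0\le z\le\hB^\hp\Vs(s)$, Lemma~\ref{lem:step} in $\hM$ gives
\begin{align*}
 F_\psi(q)&\ge\hV(s)=\hB^\hp\hV(s)\\
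 &\ge\hB^\hp[\check G(\Vs,w)](s)\ge\gamma\check G\bigl(z/\gamma,h(w(s))\bigr).
\end{align*}
Hence $\hB^\hp\Vs(s)\le Z(q)$. By \eqref{M5},
\[
 \B^\hp\Vs\le\Vs+\chi(\Vs,w).
\]
Part~1 of Lemma~\ref{lem:policy} now yields $V^\hp\le F_\chi(\Vs,w)$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Finite MDPs satisfy Assumptions~\ref{ass:solv}--\ref{ass:T2}, so Theorem~\ref{thm:main} bounds both suprema from above. We construct models that approach these bounds.

\subsection{Labelled trees}
We use finite rooted trees in which each node $u$ has a label $q_u=(x_u,y_u)\in\Q$. Each internal node has a probability distribution on its children, under which the mean label is $(z_u/\gamma,h(y_u))$ for some $z_u\ge0$. At a leaf, put $z_u=x_u$.

The \emph{worth} of a leaf is $x_u$. The worth of an internal node is $\gamma$ times the mean worth of its children, and the worth of a tree is that of its root. A tree is \emph{$\phi$-rising} if $z_u=x_u+\phi(q_u)$ at all internal nodes. It is \emph{$\psi$-falling} if $z_u=(x_u-\psi(q_u))^+$ at all internal nodes. By induction, the worth of $u$ is at least $x_u$ in a rising tree and at most $x_u$ in a falling tree.

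\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item Let $\xi\colon\Q\to(0,\infty]$. For each $q$, let $I(q)\subset(0,\infty)$ be a nonempty set with supremum $x+\xi(q)$. Among trees with root label $q$ and with $z_u\in I(q_u)$ at all internal nodes, the supremum of the worth is at least $F_\xi(q)$.
\item Among $\psi$-falling trees with root label $q$, the infimum of the worth is at most $G_\psi(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J(q)$ be the supremum in part~1. The one-node tree gives $J\ge F_0$. Suppose that $J\ge F_n$. Take $z\in I(q)$ and a finite convex combination $\sum_i\lambda_iq_i=(z/\gamma,h(y))$. Attaching trees with root labels $q_i$ to a new root shows that $J(q)\ge\gamma\sum_i\lambda_iF_n(q_i)$. Thus
\[
 J(q)\ge\gamma(\cav F_n)(z/\gamma,h(y)).
\]
The right side is concave in $z$ and is at least $z$. It is therefore continuous on $(0,\infty)$, possibly identically infinite, and tends to $\infty$ with $z$. Letting $z$ tend to $\sup I(q)$ gives $J\ge F_{n+1}$. Part~2 follows by the same induction, with no limit in $z$.
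\end{proof}

Part~1 covers $\phi$-rising trees, by taking $I(q)=\{x+\phi(q)\}$.

The states of our models are the nodes of such trees, together with a cost-free absorbing state labelled $(0,1)$. We set $w(u)=y_u$. To \emph{stop} at $u$ means to pay $x_u$ and be absorbed. To \emph{continue} means to move to a random child at no cost; at a leaf, it means to stop. Both moves satisfy the drift inequality. The Bellman update of the function $u\mapsto x_u$ equals $x_u$ for stopping and $z_u$ for continuing.

\subsection{Proof of part 1}
Take a $\phi$-rising tree and a $\psi$-falling tree with root label $(x,y)$, and merge their roots into a state $s$. In $\hM$, both actions stop at every node. In $\M$, both actions continue, and at $s$ action~1 uses the rising tree while action~2 uses the falling tree.

Then $\hV(u)=x_u$, and $\hp\equiv1$ and $\ps\equiv2$ are optimal. The mismatch at $\hV$ of either action is $z_u-x_u$, which lies in $[-\psi(q_u),\phi(q_u)]$. So \eqref{M1} and \eqref{M2} hold. The loss at $s$ is the difference between the worths of the two trees, and Lemma~\ref{lem:tree} proves the claim.

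\subsection{Proof of part 2}
Since $\psi>0$, we have $Z(q)\ge F_\psi(q)>x$. Let
\[
 I(q)=\{\zeta+\phi(q):x\le\zeta<Z(q)\},
\]
whose supremum is $x+\chi(q)$. Take any tree with root $s$ labelled $(x,y)$ and with $z_u=\zeta_u+\phi(q_u)\in I(q_u)$ at its internal nodes. Call it the main tree. By Lemma~\ref{lem:tree}, it suffices to build models in which $\Vs(s)=x$ and $V^\hp(s)$ is the worth of this tree.

Fix an internal node $u$. There is $z>\zeta_u$ such that $\gamma\check G(z/\gamma,h(y_u))\le F_\psi(q_u)$. The function $\check G(\cdot,h(y_u))$ is finite, convex and zero at $0$, and $F_\psi(q_u)>0$. Hence
\[
 \gamma\check G\Bigl(\frac{\zeta_u}\gamma,h(y_u)\Bigr)
 \le\frac{\zeta_u}z\,\gamma\check G\Bigl(\frac z\gamma,h(y_u)\Bigr)<F_\psi(q_u).
\]
By Lemma~\ref{lem:tree} and the definition of $\vex$, we can choose
\begin{itemize}
\item a $\psi$-rising tree $T_u$ with root label $q_u$, and
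\item a distribution $\nu_u$ on finitely many $(\phi\wedge\psi)$-falling trees, with mean root label $(\zeta_u/\gamma,h(y_u))$,
\end{itemize}
such that $\gamma$ times the mean worth under $\nu_u$ is less than the worth of $T_u$. Identify the root of $T_u$ with $u$, and call all the other new nodes auxiliary. The models are as follows.
\begin{itemize}
\item At auxiliary nodes, both actions stop in $\M$ and continue in $\hM$.
\item At leaves of the main tree, both actions stop in both models.
\item At an internal node $u$ of the main tree, action~1 continues along the main tree in $\M$. In $\hM$ it moves at no cost to the root of a tree drawn from $\nu_u$. Action~2 stops in $\M$ and continues along $T_u$ in $\hM$.
\end{itemize}

Every move satisfies the drift inequality. Since $z_u\ge x_u$ on the main tree, backward induction gives $\Vs(u)=x_u$ everywhere. In $\hM$, the value of an auxiliary node is its worth. The choice of $T_u$ and $\nu_u$ therefore makes $\hp\equiv1$ optimal. In $\M$, this policy follows the main tree, so $V^\hp(s)$ is the worth of that tree.

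It remains to check \eqref{M3}--\eqref{M5} with $\mu\equiv2$. At an internal node of the main tree,
\begin{align*}
 \hB^\hp\Vs&=\zeta_u\ge x_u,&\B^\hp\Vs&=\zeta_u+\phi(q_u),\\
 \hB^\mu\Vs&\in[x_u,x_u+\psi(q_u)],&\B^\mu\Vs&=x_u.
\end{align*}
At every other node, the update in $\M$ is $x_u$, and the update in $\hM$ lies in $[x_u-(\phi\wedge\psi)(q_u),\,x_u+\psi(q_u)]$. This proves the three conditions, and also the two-sided bound when $\phi=\psi$.

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
All profiles and envelopes depend on $x$ only, so we omit $y$.

\subsection{Estimates for the envelopes}
Suppose that $\omega_1$ is finite. Clearly $\omega_1\ge\omega$, and $\omega_1$ is nondecreasing. It is also concave. Indeed, $\omega=\int_0^\infty\mathbf 1\{\omega>\lambda\}\,d\lambda$, and each nonempty set $\{\omega>\lambda\}$ is a half-line. The map $\omega\mapsto\omega_1$ sends the indicator of a half-line with endpoint $r>0$ to $\min\{x/r,1\}$. For $r=0$ it leaves the indicator unchanged. All these functions are concave on $[0,\infty)$.

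A change of variables gives
\begin{equation}\label{eq:drift}
 \omega_1(x)-\gamma\omega_1\Bigl(\frac x\gamma\Bigr)=\int_1^{1/\gamma}\frac{\omega(xu)}{u^2}du\ge(1-\gamma)\omega(x).
\end{equation}
Put $\ell=\omega_1(R)/R=\int_R^\infty\omega(u)u^{-2}du$, which tends to $0$ as $R\to\infty$. By concavity, the slope of $\omega_1$ on $[R,\infty)$ is at most $\ell$. Hence, for $d\ge0$,
\begin{multline}\label{eq:shift}
 \gamma\omega_1\Bigl(\frac{R+x+d}\gamma\Bigr)\\
 \le\omega_1(R+x)-(1-\gamma)\omega(R+x)+\ell d.
\end{multline}
Tonelli's theorem gives $(\omega_1)_1=\omega_2$. So all of the above also holds for the pair $(\omega_1,\omega_2)$ when $\omega_2$ is finite.

Let $K'=\eps/(1-\gamma)$ and $K=K'/(1-\eta)$. We claim that, if $\eps\ell\le\eta(1-\gamma)$, then every profile $\xi(x)\le\eps\omega(R+x)$ satisfies
\begin{equation}\label{eq:upper}
 F_\xi(x)\le H(x):=x+K\omega_1(R+x).
\end{equation}
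Indeed, $R\le R/\gamma$ and~\eqref{eq:shift} with $d=\xi(x)$ give
\begin{multline*}
 \gamma H\Bigl(\frac{x+\xi(x)}\gamma\Bigr)-H(x)\\
 \le\bigl[\eps+K\eps\ell-K(1-\gamma)\bigr]\omega(R+x)\le0,
\end{multline*}
and part~2 of Lemma~\ref{lem:env} applies.

Next let $H'(x)=x-K'\omega_1(x)$. By monotonicity and~\eqref{eq:drift},
\begin{align*}
 \gamma H'\Bigl(\frac{(x-\eps\omega(x))^+}\gamma\Bigr)
 &\ge x-\eps\omega(x)-K'\gamma\omega_1(x/\gamma)\\
 &\ge H'(x).
\end{align*}
Part~3 of Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:lower}
 G_\psi(x)\ge\check G(x)\ge x-K'\omega_1(x).
\end{equation}

\subsection{Proof of part 1}
Lemma~\ref{lem:policy} and~\eqref{eq:upper} give $V^\hp-\hV\le K\omega_1(R+\hV)$. We need the same bound on $\hV-\Vs$, and only states with $\Vs\le\hV$ matter. Under \eqref{M2} and Assumption~\ref{ass:T1}, it follows from Lemma~\ref{lem:value} and~\eqref{eq:lower}. Under \eqref{M3}, Lemma~\ref{lem:value} and~\eqref{eq:upper} give
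\[
 \hV-\Vs\le K\omega_1(R+\Vs)\le K\omega_1(R+\hV).
\]

\subsection{Proof of part 2}
Since $\omega_1\le\omega_2$, the hypothesis implies $K'\ell\le\eta$. Let $z\ge x$ belong to the set that defines $Z(x)$. By \eqref{eq:upper} and~\eqref{eq:lower},
\[
 z-K'\gamma\omega_1(z/\gamma)\le x+K\omega_1(R+x).
\]
Monotonicity and~\eqref{eq:shift} with $d=z-x$ then give
\[
 (1-\eta)(z-x)+\eps\omega(R+x)\le(K+K')\omega_1(R+x).
\]
Therefore $\chi(x)\le\eps'\omega_1(R+x)$, where
\[
 \eps'=\frac{2\eps}{(1-\eta)^2(1-\gamma)}.
\]
The hypothesis says that $\eps'\omega_2(R)/R\le\eta(1-\gamma)$. So~\eqref{eq:upper} applies with $(\eps',\omega_1,\omega_2)$ in place of $(\eps,\omega,\omega_1)$, and
\[
 F_\chi(x)-x\le\frac{\eps'\,\omega_2(R+x)}{(1-\eta)(1-\gamma)}.
\]
Part~2 of Theorem~\ref{thm:main} completes the proof.

\subsection{Proof of part 3}
The sequence in~\eqref{eq:series} satisfies $x_t\ge\gamma^{-t}x$. Since $G_\psi\le x$, the first supremum is at least
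\[
 F_\phi(x)-x\ge\eps\sum_{t\ge0}\gamma^t\omega(\gamma^{-t}x).
\]
The right side is nondecreasing in $x$, and it is a lower bound on $\chi(x)$ because $Z\ge F_\psi=F_\phi$. Applying~\eqref{eq:series} to $\chi$ shows that the second supremum satisfies
\[
 F_\chi(x)-x\ge\eps\sum_{t\ge0}(t+1)\gamma^t\omega(\gamma^{-t}x).
\]
For $t\ge1$, the integral of $u^{-2}$ over $[\gamma^{1-t},\gamma^{-t}]$ is $\gamma^t(1-\gamma)/\gamma$. On that interval, $\omega(xu)\le\omega(\gamma^{-t}x)$ and $\log u\le t(1-\gamma)/\gamma$. Summing over $t$ gives, for $j=1,2$,
\[
 \omega_j(x)\le\Bigl(\frac{1-\gamma}\gamma\Bigr)^j\sum_{t\ge1}t^{j-1}\gamma^t\omega(\gamma^{-t}x).
\]
This proves both lower bounds.

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
The function $r$ is nondecreasing. From $S_0=3$, every trajectory of either model has $S_t\ge2+2^t$. The cost at time $t$ is thus at least $2^{t-1}r(2^{t-1})$, which is of order $4^t/t^2$. Under a $(\kappa,w)$ stable policy, the expected cost at time $t$ is at most $\|c_\pi\|_w\kappa^tw(3)$. Hence $\kappa\ge4$.

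Let $C_0=\sum_{t\ge0}\log^{-2}(e^2+2^t)<\infty$. Since $S_t+1\le2^t(S_0+1)$, every policy has value at most $4/3+C_0(s+1)^2$. For nonnegative costs and finitely many actions, value iteration from $0$ converges to the optimal value. That value solves the Bellman equation and is attained by a stationary policy \cite[Ch.~9]{BS}. So Assumption~\ref{ass:solv} holds.

Let $L_n(m)$ be the Lipschitz constant on $[0,m]$ of the $n$th value iterate of either model. Then $L_0=0$ and $L_{n+1}(m)\le r(m)+\frac12L_n(2m+1)$. Therefore
\[
 L_n(m)\le\sum_{t\ge0}2^{-t}r\bigl(2^t(m+1)\bigr)\le C_0(m+1).
\]
For $v\in\{\Vs,\hV\}$ and every $\pi$, it follows that
\[
 |\B^\pi v-\hB^\pi v|(s)\le C_0\sigma(1+s)\le C_1\sigma(1+v(s))^{2/3}.
\]
Here $C_1$ is an absolute constant, because $v(s)\ge\int_0^sr(u)\,du$.

Thus \eqref{M1} and \eqref{M3} hold with $\mu=\ps$, $\eps=C_1\sigma$ and $\omega(x)=(1+x)^{2/3}$, for which $\omega_1\le3\omega$. Apply part~1 of Theorem~\ref{thm:free} with $\eta=1/2$ and a fixed $R$ such that $8C_1(1+R)^{2/3}\le R$. The claim follows from $\omega(R+x)\le(1+R)^{2/3}\omega(x)$.

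\section{Proof of Corollary~\ref{cor:wass}}\label{app:wass}
Take $w\equiv1$ and $h\equiv1$. Put $d=\gamma^{1/p}L\delta$ and $D=d/(1-\gamma^{1/p})$, so that $D=d+\gamma^{1/p}D$.

Let $v^{1/p}$ be $L$-Lipschitz. By coupling and Minkowski's inequality, its $L^p$ norms under $P(\cdot|s,a)$ and $\hat P(\cdot|s,a)$ differ by at most $L\delta$. Two more uses of that inequality, to include the cost and to average over actions, give
\[
 (\B^\pi v)^{1/p}\le(\hB^\pi v)^{1/p}+d.
\]
The same holds with the models exchanged. Since $\hB^\hp\hV=\hV\le\hB^\ps\hV$, conditions \eqref{M1} and \eqref{M2} hold with
\[
 \phi(x)=(x^{1/p}+d)^p-x,\quad
 \psi(x)=x-\bigl((x^{1/p}-d)^+\bigr)^p.
\]
The function $(x^{1/p}+D)^p$ is concave, and $((x^{1/p}-D)^+)^p$ is convex. They satisfy the inequalities in parts~2 and~3 of Lemma~\ref{lem:env} with equality. Lemma~\ref{lem:policy} therefore gives
\[
 (V^\hp)^{1/p}\le(\hV)^{1/p}+D.
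\]
Under Assumption~\ref{ass:T1}, it also gives $(\hV)^{1/p}\le(\Vs)^{1/p}+D$. If instead $(\Vs)^{1/p}$ is $L$-Lipschitz, this second inequality follows from the first with the models exchanged, together with $\hV\le\hat V^\ps$. Adding the two inequalities proves~\eqref{eq:wass}.

\end{document}
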